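# Minimax Limits of Local Spatial Feature Selection with Smooth Features and Spatial Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong a feature must be to be selected in spatially clustered regression when the $q$ candidates are continuous fields and an unmeasured spatial effect may depend on them. We assume $n$ random locations, Gaussian noise, and $q$ at least a power of $n$. The unit square has a fixed unknown partition into Lipschitz regions, whose coefficient vectors are bounded, separated and of bounded sparsity. The features are independent Matérn fields of smoothness $a$, and the confounder lies in a Hölder ball of known order $b>1$, $b\ne a$. With $\delta=(\log q/n)^{1/2}$, the minimax selection threshold for features active on less than half of the domain has order
$$\max\Big[\delta(\log q)^{a/2},\ \min\big\{\delta^{1-a/b},\ \delta^{2b/(2b+1)}(\log q)^a\big\}\Big]$$
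whenever this is at most one. A two-stage posterior attains it. The last term comes from the region boundaries and is absent for features that may be active everywhere. When $a>b$, such features cannot be selected with uniform consistency by any method. Local features of fixed strength can be if $\log q\ll n^{b/(2ab+a+b)}$, and this exponent is sharp. When $n^{1/(1+b)}\ll\log q\ll n^{1/(1+a)}$, we also find the exact constant in the threshold for unrestricted features.

## 1 Introduction

### 1.1 Motivation

Spatial multimodal omics measures thousands of genes and several proteins on one tissue section. A basic question is which genes are related to a protein in which part of the tissue. Huang, Peng, Sang and Lu (2026), HPSL below, formulate this as local spatial feature selection (LSFS). They prove that a spanning tree posterior recovers the regions and their active features, even when $\log q$ grows like any power of $n$ below one.

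Their theory has two restrictions. Features at distinct locations are independent, however close the locations are. Also, the mean contains no smooth spatial term. HPSL introduce such a term in their semi-parametric variable selection (SVS) setting and leave its theory open.

Both restrictions matter when a fixed tissue is sampled ever more densely. A continuous gene map can be imitated by another of the many candidates, and also by an unmeasured spatial effect. It is then unclear whether selection is possible at all. We study this question in the model
$$y(s_i)=\beta_{l,0}+x^T(s_i)\theta_{l,0}+f(s_i)+\epsilon_i,\qquad s_i\in\mathcal D_l. \tag{1}$$
Here $\mathcal D_1,\dots,\mathcal D_{k_0}$ are unknown regions of $\mathcal D=[0,1]^2$, and $x=(x_1,\dots,x_q)^T$ consists of random fields. The slopes $\theta_{l,0}$ are sparse. The confounder $f$ is smooth and may depend on $x$ in any way.

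### 1.2 Related work

**Domain partitions and local selection.** Huang and Sang (2025) prove partition consistency for spanning tree priors, and Huang, Peng and Sang (2026) improve the rate. Zhong et al. (2023) combine spatial clustering with penalized selection. HPSL is the closest work, and we borrow its sparsity prior and its use of the $g$-prior.

**Spatial confounding.** Paciorek (2010) shows the importance of the relative scales of covariate and confounder. Under infill asymptotics, Bolin and Wallin (2024) study generalized least squares, and Datta and Stein (2025) characterize when a slope between Gaussian fields is estimable. The latter restrict the cross-covariance, which allows the covariate to be somewhat smoother than the confounder. X. Huang (2026) gives minimax rates in a spectral model. These results concern a fixed number of spatially constant slopes.

**Limits of support recovery.** For independent observations, the threshold has order $(\log q/n)^{1/2}$ (Wainwright, 2009). Gao and Aragam (2025) treat dependence between features. Jin, Kim and Rao (2011) and Scarlett and Cevher (2017) obtain exact constants by channel coding arguments, which we use for Theorem 4.

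**Discontinuities.** Removing a continuous confounder by comparing the two sides of a border is the idea of regression discontinuity (Porter, 2003; Keele and Titiunik, 2015). The rate $n^{-b/(2b+1)}$ is familiar there. Locating edges from local averages is classical (Korostelev and Tsybakov, 1993). Our locality condition parallels the majority rule for invalid instruments (Kang et al., 2016).

### 1.3 Contributions

Let $a$ and $b$ be the smoothness of the features and of $f$. Put $m=\log q$, $\delta=(m/n)^{1/2}$ and
$$\psi_1=\delta m^{a/2},\qquad \psi_2=\delta^{1-a/b},\qquad \psi_3=\delta^{2b/(2b+1)}m^a .$$
Call a feature *local* if it is active on less than half of $\mathcal D$. Under the conditions in the abstract, we prove the following, with no logarithmic gap between the upper and lower bounds.

| Active features | Order of the threshold | Critical $\log q$ at fixed signal, $a<b$ | Critical $\log q$ at fixed signal, $a>b$ |
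|---|---|---|---|
| Unrestricted | $\psi^{\rm all}=\psi_1\vee\psi_2$ | $n^{1/(1+a)}$ | selection is impossible |
| Local | $\psi^{\rm loc}=\psi_1\vee(\psi_2\wedge\psi_3)$ | $n^{1/(1+a)}$ | $n^{b/(2ab+a+b)}$ |

There are three main conclusions.

First, spatial dependence changes the cost of searching from $\log q$ to $(\log q)^{1+a}$, even without confounding. The range of $q$ in HPSL therefore cannot be extended in full to Matérn features by any method. Theorem 4 gives the exact constant when this cost dominates and the threshold tends to zero.

Second, local selection can be much easier than global selection, although the regions are unknown. For $a=3/2$, $b=2$ and polynomial $q$, the thresholds are $n^{-2/5}$ and $n^{-1/8}$, up to logarithms. For $a=5/2$, global selection is impossible, while the local threshold is still $n^{-2/5}$ up to logarithms.

Third, one posterior attains all three regimes without knowing $a$ or the partition. Its guarantees also cover non-Gaussian, mutually dependent features that contain an independent Matérn component. It is a two-stage procedure, and we make no claim about the one-stage posterior of HPSL.

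Section 2 describes the procedure and Section 3 states the results. All proofs are in the Supplementary Material.

## 2 Model

Split the observations into four groups $I_0,\dots,I_3$ of sizes as equal as possible. The noise variance is known and scaled to one. Write $B(s,r)$ for a closed disc and $d$ for Euclidean distance.

### 2.1 A partial domain partition

We need observations very close to the boundaries, where wrong labels would cause bias. The first stage therefore leaves doubtful points unlabelled. It uses only the locations and responses in $I_0$.

Let $\Lambda=\log n$, $K=\lfloor n^{1/2}\Lambda^{-2}\rfloor$ and $r_n=\Lambda/K$. Divide $\mathcal D$ into $K^2$ equal square blocks and average the responses in each block, assigning zero to empty blocks.

1. **Edges.** Mark $s\in\mathcal D$ if $B(s,r_n)$ contains two blocks whose averages differ by more than $1/\Lambda$. Let $\hat{\mathcal B}$ consist of the marked points and $\partial\mathcal D$.
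2. **Cores.** A core is a connected component of $\{s\in\mathcal D:d(s,\hat{\mathcal B})>\Lambda^{-1/2}\}$ that contains a point farther than $\Lambda^{-1/3}$ from $\hat{\mathcal B}$. Number the cores $1,\dots,\hat k$.
3. **Labels.** Give $s\in\mathcal D$ the label $l$ if $d(s,\hat{\mathcal B})>\Lambda r_n$ and core $l$ is the unique core reachable from $s$ by a segment of length at most $\Lambda^{-1/4}$ that avoids $\hat{\mathcal B}$.

Let $\hat{\mathcal D}_l$ be the set of points with label $l$. From now on, we use only the labelled observations in $I_1\cup I_2\cup I_3$.

### 2.2 A basis for the spatial effect

Set
$$H=\delta^{2/(2b+1)},\qquad h=H/\lceil H\delta^{-1/b}\rceil .$$
For $k=1,2,3$, assign to group $I_k$ the grid of squares of side $H$, shifted by $(kH/3,kH/3)$. A square meeting two of the sets $\hat{\mathcal D}_l$ is kept as one cell. Every other square is cut into cells of side $h$. Within each group and cell, we model $f$ by a polynomial of degree less than $b$, with a flat prior.

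Thus the basis is coarser along the boundaries than inside the regions, and the two sides of a boundary share a polynomial. The three shifts guard against a boundary that follows a grid line.

Integrating out the polynomials projects the data onto their orthogonal complement, as in partial linear regression (Speckman, 1988). Denote this projection by $P$. For $\vartheta=(\beta_l,\theta_l)_l$, define $(X\vartheta)_i=\beta_l+x^T(s_i)\theta_l$ when $s_i$ has label $l$. Put $Y=Py$ and $Z=PX$. The likelihood is proportional to $\exp(-\|Y-Z\vartheta\|^2/2)$.

### 2.3 Priors for active sets and coefficients

Let $\nu=(\nu_l)_l$ be the active sets and $|\nu|=\sum_l|\nu_l|$. Let $Z_\nu$ contain the corresponding columns of $Z$ and the intercept columns. We take
$$\Pi(\nu)\propto e^{-\alpha|\nu|}\,\mathbb I\{\max_l|\nu_l|\le q_{\max}\},\qquad \vartheta_\nu\mid\nu\sim N\{0,n(Z_\nu^TZ_\nu)^\dagger\},\qquad \alpha=c_\alpha m,$$
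where $\dagger$ is the pseudoinverse. This is the *unrestricted prior*. The *local prior* also requires $\sum_{l:j\notin\nu_l}|\hat{\mathcal D}_l|>1/2$ for each feature $j$.

Let $\mathfrak D$ denote the data, $P_\nu$ the projection onto the span of $Z_\nu$, and $\omega_n=n/(n+1)$. On the support of either prior, conjugacy gives
$$\Pi(\nu\mid\mathfrak D)\propto e^{-\alpha|\nu|}(1+n)^{-\operatorname{rank}(Z_\nu)/2}e^{\omega_n\|P_\nu Y\|^2/2},\qquad Z\vartheta\mid\nu,\mathfrak D\sim N(\omega_nP_\nu Y,\omega_nP_\nu). \tag{2}$$

## 3 Theoretical results

### 3.1 Notations

We write $|\cdot|$ for area or cardinality and $\|\cdot\|$ for the Euclidean norm. The norm $\|\cdot\|_{C^b}$ bounds all derivatives of order at most $\lceil b\rceil-1$, together with the Hölder constants of exponent $b-\lceil b\rceil+1$ of the highest ones. We write $u_n\ll v_n$ if $u_n/v_n\to0$, and $u_n\asymp v_n$ if the ratio is bounded away from zero and infinity.

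Constants $c,C$ may depend on the fixed quantities in the assumptions, including the partition. They do not depend on $n$, $q$, the true coefficients or $f$. All convergence statements are uniform over the coefficients and confounders in the stated classes.

### 3.2 Assumptions and main theorems

**Assumption 1.** The locations are i.i.d. with a continuous positive density $p$ on $\mathcal D$. The noises are i.i.d. $N(0,1)$. The locations, the noises and the collection of all random fields are mutually independent.

**Assumption 2.** The regions $\mathcal D_1,\dots,\mathcal D_{k_0}\subset\mathcal D$, $k_0\ge2$, are fixed, disjoint, connected open Lipschitz domains whose closures cover $\mathcal D$. Only finitely many points, called junctions, lie in three or more closures. At most one region has area $1/2$ or more.

The last condition only excludes two regions of equal area, for which no active feature is local. Put $\mathcal B=\bigcup_l\partial\mathcal D_l$.

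**Assumption 3.** We have $x_j=z_j+g_j$, where the $z_j$ are i.i.d. centered Gaussian fields with Matérn covariance
$$R(s-s')=(2\pi)^{-2}\int_{\mathbb R^2}e^{i\omega^T(s-s')}A(\kappa^2+\|\omega\|^2)^{-1-a}\,d\omega,\qquad A,\kappa,a>0 .$$
The family $(g_j)$ is independent of $(z_j)$, and $\mathbb E\|g_j\|_{C^{a_0}(\mathcal D_l)}\le C$ for all $j,l$ and some $a_0\in(0,1)$.

The $g_j$ may be non-Gaussian, mutually dependent, and discontinuous across $\mathcal B$. We call the case $g=0$ the *Matérn design*.

**Assumption 4.** $\log q\ge c\log n$ for some $c>0$.

Fix $b>1$ and $L\ge0$. Let $\mathcal F$ be the class of random functions $f$, with any dependence on $x$, such that $\|f\|_{C^b(\mathcal D)}\le L$ almost surely.

Fix also $q_{\max}\ge2$ and $0<\underline\theta\le\bar\theta$. Let $\Theta$ be the class of coefficients whose slopes have supports $\nu_0=(\nu_{l,0})_l$ and satisfy
$$|\nu_{l,0}|\le q_{\max},\qquad |\beta_{l,0}|\vee\|\theta_{l,0}\|_\infty\le\bar\theta,\qquad \|\theta_{l,0}-\theta_{l',0}\|_\infty\ge\underline\theta\quad(l\ne l').$$
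Bounded sparsity and separation are also assumed by HPSL. Separation concerns whole vectors, so individual slopes may be arbitrarily small.

Let $\Theta^{\rm loc}\subset\Theta$ be the subclass in which $\sum_{l:j\in\nu_{l,0}}|\mathcal D_l|<1/2$ for all $j$. Write $\Theta(\tau)$ and $\Theta^{\rm loc}(\tau)$ for the subclasses in which every nonzero slope has absolute value at least $\tau$.

**Theorem 1.** *Under Assumptions 1–3, the following hold over $\Theta\times\mathcal F$ whenever $I_0$ is a fixed positive fraction of the sample.*

*(i) With probability tending to one, $\hat k=k_0$ and, after relabelling,*
$$\{s\in\mathcal D_l:d(s,\mathcal B)>\Lambda^{-1/4}\}\subset\hat{\mathcal D}_l\subset\mathcal D_l\quad\text{for all }l.$$

*(ii) Let $\mathcal B_0\subset\mathcal B$ be a fixed compact set avoiding $\partial\mathcal D$ and the junctions. Uniformly in $o\in\mathcal B_0$, the probability tends to one that every $s\in B(o,\Lambda^{-1/4})$ with $d(s,\mathcal B)\ge n^{-1/2}\Lambda^5$ is labelled.*

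So no label is wrong, and along most of the boundary the unlabelled strip has width nearly $n^{-1/2}$. We use this relabelling below.

**Theorem 2.** *Suppose Assumptions 1–4 hold, $\psi^{\rm loc}\le1$, and $c_\alpha$ is a sufficiently large constant. There is a constant $C$ for which the following limits hold in probability.*

*(i) Over $\Theta\times\mathcal F$, under the unrestricted prior,*
$$\Pi\big(\max_l\|\theta_l-\theta_{l,0}\|_\infty\ge C\psi^{\rm all}\mid\mathfrak D\big)\to0,$$
$$\Pi\big(\max_{l,l'}\|(\theta_l-\theta_{l'})-(\theta_{l,0}-\theta_{l',0})\|_\infty\ge C\psi^{\rm loc}\mid\mathfrak D\big)\to0 .$$
*Moreover, $\Pi(\nu=\nu_0\mid\mathfrak D)\to1$ over $\Theta(C\psi^{\rm all})\times\mathcal F$.*

*(ii) Over $\Theta^{\rm loc}\times\mathcal F$, under the local prior,*
$$\Pi\big(\max_l\|\theta_l-\theta_{l,0}\|_\infty\ge C\psi^{\rm loc}\mid\mathfrak D\big)\to0 .$$
*Moreover, $\Pi(\nu=\nu_0\mid\mathfrak D)\to1$ over $\Theta^{\rm loc}(C\psi^{\rm loc})\times\mathcal F$.*

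The contrasts between regions are estimated at the rate $\psi^{\rm loc}$ without any locality condition. Locality is needed only to fix the common level of each slope.

In the lower bounds, a rule may use the true partition and the entire fields $x_j$ in addition to the data.

**Theorem 3.** *Suppose Assumptions 1–4 hold with the Matérn design, $a\ne b$ and $L>0$. For each $\eta>0$ there is $c>0$ such that the following hold for all large $n$.*

*(i) Let $\tau=\min(c\psi^{\rm loc},\bar\theta)$. Every rule $\hat\nu$ satisfies*
$$\inf_{\Theta^{\rm loc}(\tau)\times\mathcal F}\mathbb P(\hat\nu=\nu_0)\le\eta .$$
*Likewise, every estimator of the slopes, or of their contrasts, has sup-norm error at least $\tau/2$ with probability at least $1-\eta$ at some member of this class.*

*(ii) The statements on selection and slopes hold over $\Theta(\tau)\times\mathcal F$ with $\tau=\min(c\psi^{\rm all},\bar\theta)$.*

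*(iii) If $f$ need only agree with a member of $\mathcal F$ on each region separately, then (i) holds with $\psi^{\rm all}$ in place of $\psi^{\rm loc}$.*

**Corollary 1.** *Under the conditions of Theorem 3, fix $\tau\in(0,\bar\theta]$. Let $e=1/(1+a)$ if $a<b$, and $e=b/(2ab+a+b)$ if $a>b$. Uniformly consistent selection over $\Theta^{\rm loc}(\tau)\times\mathcal F$ is possible if $\log q\ll n^e$ and impossible if $\log q\gg n^e$. Over $\Theta(\tau)\times\mathcal F$ the same holds when $a<b$, and it is impossible when $a>b$.*

**Remark 1.** For polynomial $q$, we have $\psi_3\ll\psi_2$ exactly when $a>b/(2b+1)$. This includes every $a\ge1/2$. The rate is then determined by a shrinking strip around the boundaries. Heuristically, the best of $q$ false candidates imitates a true feature to accuracy $m^{-a}$ along a curve, but only to accuracy $m^{-a/2}$ over an area. These are the reciprocals of the last factors in $\psi_3$ and $\psi_1$.

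**Remark 2.** The SVS model of HPSL gives each cluster its own spline coefficients, so its spatial term may jump. By Theorem 3(iii), a method that is valid for all such terms cannot obtain the gain from the boundaries. This is why Section 2.2 shares polynomials across clusters.

For the exact constant, let $\rho=1/(1+a)$ and define
$$V(O)=\frac1{8\sin(\pi\rho)}\int_O\{Ap(s)\}^\rho ds,\qquad V_*=\min_lV(\mathcal D_l),\qquad \tau_n^*=\Big\{\frac{q_{\max}^a}{n}\Big(\frac{\log q}{V_*}\Big)^{1+a}\Big\}^{1/2}.$$

**Theorem 4.** *Suppose Assumptions 1–3 hold with the Matérn design and $\log n\ll\log q\ll n^{1/(1+a)}$. Suppose also that either $L=0$ or $\log q\gg n^{1/(1+b)}$. Fix $\eta\in(0,1)$.*

*(i) The two-stage posterior in Section S5, which does not know the partition, satisfies $\Pi(\nu=\nu_0\mid\mathfrak D)\to1$ in probability over $\Theta\{(1+\eta)\tau_n^*\}\times\mathcal F$.*

*(ii) For every sequence of rules, the infimum of $\mathbb P(\hat\nu=\nu_0)$ over $\Theta\{(1-\eta)\tau_n^*\}\times\mathcal F$ tends to zero.*

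**Remark 3.** If $a\downarrow0$ with $\kappa$ fixed and $R(0)=1$, then $V(O)\to\frac12\int_Op$. The formula formally reduces to the classical $(2\log q/n_*)^{1/2}$, where $n_*$ is the smallest expected regional sample size.

## Conclusion

With spatially smooth features, LSFS has three regimes. They are governed by imitation among the candidates, confounding inside the regions, and confounding along their boundaries. A continuous confounder can absorb a smooth feature but cannot absorb a jump in its effect. Local features can therefore remain selectable when global ones are not.

Several questions remain. We do not treat $b\le1$, unknown $b$, growing sparsity, or the lower bound at $a=b$. The lower bounds involving $\psi_2$ and $\psi_3$ use confounders that depend on the features, and better rates may hold for an independent spatial effect. If the features are observed with independent measurement error, the lower bounds remain valid, but the upper bounds would need a new argument. Finally, the first stage is an asymptotic construction, and its partition rate is not optimized.

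## Supplementary Material

### S1 Proof of Theorem 1

Bounded Lipschitz domains have the following standard properties, for some $c_0\in(0,1)$.

- **(G1)** For $t\le1$, the set $\mathcal B$ is covered by $C/t$ discs of radius $t$.
- **(G2)** For each $s\in\bar{\mathcal D}_l$ there is a unit vector $v$ with $B(s+tv,c_0t)\subset\mathcal D_l$ for $0<t\le c_0$.
- **(G3)** Two points of $\mathcal D_l$ at distance at least $t$ from $\mathcal B$ are joined in $\mathcal D_l$ by a path at distance at least $c_0t$ from $\mathcal B$.

Each point of $\mathcal B\setminus\partial\mathcal D$ lies in at least two closures, because a Lipschitz domain lies locally on one side of its boundary.

Let $\mu_l$ be the mean function on $\mathcal D_l$, extended continuously to $\bar{\mathcal D}_l$. We may assume $a_0<a$. Matérn paths then have integrable $C^{a_0}$ norm, so $\mathbb E\|\mu_l\|_{C^{a_0}(\mathcal D_l)}\le C$.

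Let $E_n$ be the event that these norms are at most $\log\Lambda$, every block has at least $c\Lambda^4$ observations, and every block average of the noise is at most $C\Lambda^{-3/2}$ in absolute value. Markov's inequality and binomial and Gaussian tail bounds give $\mathbb P(E_n)\to1$.

On $E_n$, for $s\in\bar{\mathcal D}_l$, any block inside $B(s,r_n)\cap\mathcal D_l$ has average $\mu_l(s)+o(1/\Lambda)$, uniformly. Such a block exists by (G2), since $Kr_n\to\infty$. Hence, on $E_n$ and for large $n$,
$$\hat{\mathcal B}\subset\{s:d(s,\mathcal B)\le r_n\}, \tag{3}$$
$$s\in\bar{\mathcal D}_l\cap\bar{\mathcal D}_{l'}\ \text{ and }\ |\mu_l(s)-\mu_{l'}(s)|\ge2/\Lambda\quad\Longrightarrow\quad s\in\hat{\mathcal B}. \tag{4}$$

The confounder cancels in $\mu_l(s)-\mu_{l'}(s)$. Given $g$, this difference is Gaussian with variance at least $R(0)\underline\theta^2$. So for each fixed common boundary point,
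$$\mathbb P\{|\mu_l(s)-\mu_{l'}(s)|\le t\}\le Ct. \tag{5}$$
By (G1), $\mathcal B\setminus\partial\mathcal D$ contains a $\Lambda^{-1/2}$-net with $O(\Lambda^{1/2})$ points. Applying (4) and (5) to this net shows that, with probability tending to one,
$$\mathcal B\subset\{s:d(s,\hat{\mathcal B})\le\Lambda^{-1/2}\}. \tag{6}$$
Assume $E_n$ and (6) from now on.

*Cores.* Put $A_l=\{s\in\mathcal D_l:d(s,\mathcal B)\ge\Lambda^{-1/3}/2\}$. By (6), each core lies in one region $\mathcal D_l$ and meets $A_l$. By (G3) and (3), all of $A_l$ lies in one component of $\{d(\cdot,\hat{\mathcal B})>\Lambda^{-1/2}\}$. That component contains a fixed interior point of $\mathcal D_l$, so it is a core by (3). Thus each region has exactly one core.

*No wrong labels.* Let $s\in\bar{\mathcal D}_l$ with $d(s,\hat{\mathcal B})>\Lambda r_n$. Consider the segment $s+tv$, $0\le t\le\Lambda^{-1/4}$, from (G2). It avoids $\hat{\mathcal B}$ for $t\le\Lambda r_n$ by the choice of $s$. For larger $t$ it does so by (3), since $c_0t>r_n$. It ends in $A_l$, so core $l$ is reachable from $s$. Points of $\mathcal B$ therefore receive no label, and $\hat{\mathcal D}_l\subset\mathcal D_l$.

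*Labelled points.* Suppose $s\in\mathcal D_l$, $d(s,\mathcal B)\ge n^{-1/2}\Lambda^5$ and $\mathcal B\cap B(s,\Lambda^{-1/4})\subset\hat{\mathcal B}$. Then $d(s,\hat{\mathcal B})>\Lambda r_n$ by (3), and no admissible segment from $s$ leaves $\mathcal D_l$. Hence $s\in\hat{\mathcal D}_l$. This proves (i).

For (ii), let $o\in\mathcal B_0\cap\bar{\mathcal D}_l\cap\bar{\mathcal D}_{l'}$. By compactness, for large $n$ every point of $\mathcal B\cap B(o,2\Lambda^{-1/4})$ lies in these same two closures. By (4), all such points are marked if
$$|\mu_l(o)-\mu_{l'}(o)|\ge2/\Lambda+2(2\Lambda^{-1/4})^{a_0}\log\Lambda .$$
The right side tends to zero, so (5) and the preceding paragraph prove (ii). ∎

### S2 A lower bound for the projected design

Assume the conditions of Theorem 2. Since $\psi_1\le1$, we have $m\le n^{1/(1+a)}$ and $\delta\le n^{-c}$. It follows that $h\asymp\delta^{1/b}$, $\psi_1\le\psi_3$, and $\psi^{\rm loc}=\psi^{\rm all}\wedge\psi_3$.

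Call a coefficient array $u$ *sparse* if it has at most $2q_{\max}$ nonzero slopes $u_{lj}$ in each region. Its intercepts are arbitrary. In this section we define $Xu$ at all locations using the true labels. This agrees with Section 2.2 on the event in Theorem 1(i).

**Proposition S1.** *With probability tending to one, all sparse $u$ satisfy*
$$\max_{l,j}|u_{lj}|\le C\psi^{\rm all}\,\frac{\|Zu\|}{\sqrt m},\qquad \max_{l,l',j}|u_{lj}-u_{l'j}|\le C\psi^{\rm loc}\,\frac{\|Zu\|}{\sqrt m}. \tag{7}$$

We test $Xu$ against local differences that annihilate polynomials.

**Lemma S1.** *Fix a group $I_k$, a point $o$, and a disc $U\subset\mathcal D\cap B(o,t)$ of radius $c_1t$, where $c_1>0$ is fixed. With probability at least $1-Ce^{-cnt^2}$, there are weights $w^U$, supported on $\{i\in I_k:s_i\in U\}$ and depending only on the locations, such that*
$$\|w^U\|^2\le C/(nt^2),\qquad \sum_iw_i^UQ(s_i)=Q(o)$$
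*for every polynomial $Q$ of degree less than $b$.*

*Proof.* Let $v(s)$ list the monomials in $(s-o)/t$ of degree less than $b$. Let $G=\sum v(s_i)v(s_i)^T$, summed over the stated observations. Rescaling and compactness give $\mathbb EG\succeq cnt^2I$. Entrywise Bernstein bounds give $G\succeq cnt^2I/2$ with the stated probability. Take $w_i^U=v(s_i)^TG^{-1}v(o)$. ∎

We use at most $Cn$ deterministic discs, all at scales $t\ge c\min(h,m^{-1/2})$. Since $b>1$, these scales satisfy $nt^2\ge n^{c}$ for large $n$. All the weights therefore exist with probability tending to one.

For disjoint discs $U,U'$ with the same $o$, $t$ and group, call $w=w^U-w^{U'}$ a *difference*. Call it *valid* if both discs are entirely labelled and lie in one cell of that group. A valid difference satisfies $Pw=w$. For valid differences $w_k$ at scale $t$ with disjoint supports, Bessel's inequality gives
$$\|Zu\|^2\ge cnt^2\sum_k\langle w_k,Xu\rangle^2. \tag{8}$$

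**Lemma S2.** *Condition on the locations. Let $o_1,\dots,o_M$ be fixed points at mutual distances at least $\ell\in(0,1]$. Let $w_k$ be fixed differences with discs $U_k\subset\mathcal D_l\cap B(o_k,\ell/4)$ and $U_k'\subset\mathcal D_{l'}$. Suppose one of the following holds.*

*(a) $l=l'$, and no $U_k'$ meets any $B(o_{k'},\ell/2)$. In this case put $\Delta_j(u)=u_{lj}$.*

*(b) $l\ne l'$, and $U_k'\subset B(o_k,\ell/4)$ for all $k$. In this case put $\Delta_j(u)=u_{lj}-u_{l'j}$.*

*If $M\ge C_1m$ for a large constant $C_1$, then with probability at least $1-e^{-M}$,*
$$\sum_{k\in G}\langle w_k,Xu\rangle^2\ge cM\ell^{2a}\Delta_j(u)^2$$
*for all $j$, all sparse $u$, and all $G\subset\{1,\dots,M\}$ with $|G|\ge M/2$.*

*Proof.* Fix a smooth $\phi$ that equals one on $B(0,1/4)$ and is supported in the interior of $B(0,1/2)$. The functions $\phi_k=\phi\{(\cdot-o_k)/\ell\}$ have disjoint supports. For integers $r\ge0$, the squared Sobolev norm of order $r$ of $\sum_kv_k\phi_k$ is at most $C\ell^{2-2r}\|v\|^2$. Interpolation extends this to $r=1+a$.

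For a finitely supported signed measure $\mu$, Cauchy–Schwarz in the Fourier domain now gives
$$\sum_k\mu(\phi_k)^2=\sup_{\|v\|=1}\mu\Big(\sum_kv_k\phi_k\Big)^2\le C\ell^{-2a}\operatorname{Var}\mu(z_j).$$
So $R(s-s')-c^2\ell^{2a}\sum_k\phi_k(s)\phi_k(s')$ is a covariance function for small $c$. For a fixed $j$, we may therefore represent
$$z_j=c\ell^a\sum_k\xi_k\phi_k+z_j',$$
where $\xi\sim N(0,I_M)$ is independent of $z_j'$, $g$ and the other features.

Fix also $G$ and a support pattern for $u$. The weights on each disc sum to one. In both cases,
$$(\langle w_k,Xu\rangle)_{k\in G}=c\ell^a\Delta_j(u)\,\xi_G+Wu,$$
where the linear map $W$ is independent of $\xi$ and has rank at most $k_0(2q_{\max}+1)$. The norm of this vector is at least $c\ell^a|\Delta_j(u)|$ times the distance from $\xi_G$ to the range of $W$.

Given $W$, the squared distance is $\chi^2_r$ with $r\ge M/4$. Since $\mathbb P(\chi_r^2\le tr)\le(et)^{r/2}$ for $t<1$, it exceeds a small constant times $M$ except with probability $e^{-3M}$. There are at most $2^Mq(q+1)^{2k_0q_{\max}}\le e^{2M}$ choices of $G$, $j$ and the pattern. A union bound finishes the proof. ∎

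Uniformity in $G$ is needed because the set of valid differences depends on the features through the first stage.

*Proof of Proposition S1.* Enlarge $C_1$ so that $C_1m\ge2\log n$, using Assumption 4.

*Interior.* Fix a closed disc inside $\mathcal D_l$. By Theorem 1(i), it is entirely labelled with probability tending to one. Subdivide the side-$h$ grid of group $I_1$ into equal tiles of side $t\asymp\min(h,m^{-1/2})$, small enough that the disc contains $M\ge C_1m$ tiles. Then $M\asymp t^{-2}$.

In a tile with center $o_k$, take discs of radius $t/16$ centered at $o_k$ and at $o_k+(3t/8,0)$. The resulting differences are valid, and Lemma S2(a) applies with $\ell=t/2$. By (8),
$$\|Zu\|^2\ge cnt^{2a}u_{lj}^2\ge c\,m\,(\psi^{\rm all})^{-2}u_{lj}^2 .$$
This is the first inequality in (7).

*Boundary.* Call two regions neighbors if their closures share a point of $(0,1)^2$ that is not a junction. The neighbor graph is connected, because the open square minus finitely many points is connected. It suffices to treat neighbors $l,l'$. They share a compact Lipschitz graph that avoids $\partial\mathcal D$ and the junctions.

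First suppose $Hm\le c_2$, where $c_2$ is a small constant. Put $M=\lceil C_1m\rceil$. On the shared graph choose points $o_1,\dots,o_{NM}$ with $\|o_k-o_{k'}\|\ge|k-k'|H$, where $N\ge1$ and $N\asymp1/(Hm)$.

A point is at distance less than $H/6$ from a vertical line of at most one of the three grids. The same holds for horizontal lines. So for each $k$ we may choose a group whose grid has $B(o_k,H/7)$ inside one square.

By (G2), this ball contains discs $U_k\subset\mathcal D_l$ and $U_k'\subset\mathcal D_{l'}$ of radius $cH$, both at distance at least $cH$ from $\mathcal B$. If both are correctly labelled, the square is not subdivided, and $w_k$ is valid.

Since $n^{-1/2}\Lambda^5\ll H\ll\Lambda^{-1/4}$, Theorem 1 shows that each $w_k$ is valid with probability $1-o(1)$, uniformly in $k$. By Markov's inequality, at least three quarters are valid with probability tending to one. On that event, at least half of the $N$ residue classes of $k$ modulo $N$ contain $M/2$ or more valid differences.

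Within each class, the points are separated by $\ell=NH\asymp1/m$. Lemma S2(b) holds for all classes except with probability $Ne^{-M}\to0$. By (8),
$$\|Zu\|^2\ge cnH^2\cdot NM\,m^{-2a}(u_{lj}-u_{l'j})^2\ge c\,m\,\psi_3^{-2}(u_{lj}-u_{l'j})^2 .$$
Together with the interior bound, this gives the second inequality in (7).

Finally suppose $Hm>c_2$. Then $\psi_3=H^bm^a\ge cH^{b-a}$. If $a\le b$, this is at least $c\psi_2$. Hence $\psi^{\rm loc}\asymp\psi^{\rm all}$, and the interior bound suffices. If $a>b$, then both $\psi_2$ and $\psi_3$ exceed one for large $n$, which is excluded. ∎

### S3 Proof of Theorem 2

Work on the events in Theorem 1(i) and Proposition S1. Write $Y=Z\vartheta_0+e$ with $e=Pf+P\epsilon$.

Every square that is kept whole meets $\mathcal B$. By (G1), these squares contain at most $CnH$ observations with probability tending to one. Taylor expansion in each cell gives
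$$\|Pf\|^2\le C(nh^{2b}+nH^{2b+1})\le Cm .$$
The projections $P_\nu$ have bounded rank and are independent of the second-stage noise. There are at most $e^{Cm}$ patterns with $\max_l|\nu_l|\le2q_{\max}$. A chi-squared union bound shows that, with probability tending to one, $\|P_\nu e\|^2\le Cm$ for all of them.

In case (ii), the local prior supports $\nu_0$ for large $n$. Indeed, $|\hat{\mathcal D}_l|\to|\mathcal D_l|$, and there are only finitely many unions of regions.

Let $\nu'=\nu\cup\nu_0$ and $D_\nu=\|(I-P_\nu)Z\vartheta_0\|$. Then
$$\|P_\nu Y\|^2-\|P_{\nu_0}Y\|^2=\|(P_{\nu'}-P_{\nu_0})e\|^2-\|(P_{\nu'}-P_\nu)Y\|^2\le Cm-D_\nu^2/2 .$$
By (2) and Assumption 4,
$$\frac{\Pi(\nu\mid\mathfrak D)}{\Pi(\nu_0\mid\mathfrak D)}\le\exp\{c_\alpha m(|\nu_0|-|\nu|)+Cm-D_\nu^2/8\},$$
where $C$ does not depend on $c_\alpha$. Sum this over the at most $e^{Cm}$ models. For large $c_\alpha$, the strict supersets of $\nu_0$ have vanishing posterior mass. For a large constant $C_2$, so do the models with $D_\nu^2>C_2m$.

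For each remaining model, (2) gives, with a standard normal vector $\xi$,
$$\|Z(\vartheta-\vartheta_0)\|\le D_\nu+\|P_\nu e\|+\|Y\|/(n+1)+\|P_\nu\xi\| .$$
Since $\|Y\|=O_{\mathbb P}(\sqrt n)$ and $m\to\infty$, this is at most $C\sqrt m$ with posterior probability tending to one. Applying (7) to $u=\vartheta-\vartheta_0$ proves both contraction statements in (i).

In case (ii), fix $j$. The regions in which $j$ is inactive cover more than half of $\mathcal D$ under both $\nu$ and $\nu_0$, because $\hat{\mathcal D}_l\subset\mathcal D_l$. So $u_{l'j}=0$ for some $l'$, and the contrast bound controls every $u_{lj}$.

In either case, contraction and the signal condition force $\nu\supseteq\nu_0$ with posterior probability tending to one. Strict supersets have already been excluded. ∎

### S4 Proofs of Theorem 3 and Corollary 1

We choose the confounder to cancel the rounding error in a short description of the active feature. The response then reveals too little about that feature to identify it.

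**Reduction.** Let $\mathcal D_{k_0}$ be a largest region, so that all others have area below $1/2$. Set the intercepts to zero. For $l<k_0$, give feature $l$ the slope $\bar\theta$ in region $l$.

Draw $J$ uniformly from $\{k_0,\dots,q\}$. Give feature $J$ the slope $\tau$ on $D$, where $D=\mathcal D_1$ for (i) and (iii), and $D=\mathbb R^2$ for (ii). All other slopes are zero. These coefficients belong to the required classes. Correct selection determines $J$, and so does any of the stated estimators when its error is below $\tau/2$.

Subtract the known strong features, leaving the mean $\tau z_J\mathbb I_D+f$. Let $\mathcal I$ be the mutual information between $J$ and $y$, given the features and locations. By Fano's inequality, it suffices to show for each $\zeta\in(0,1)$ that a small enough $c$ gives
$$\mathcal I\le C\zeta m+C, \tag{9}$$
with $C$ independent of $\zeta$.

Suppose the mean function is $\Phi(Q)+r$, where $Q$ is a discrete function of $z_J$ and $\Phi$ is deterministic. Write $\operatorname{Ent}$ for Shannon entropy. Then
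$$\mathcal I\le\operatorname{Ent}(Q)+\tfrac12\mathbb E\sum_ir(s_i)^2. \tag{10}$$
To see this, apply the chain rule with $Q$. Given $Q$, bound the information by the mean Kullback–Leibler divergence from the Gaussian law with mean $\Phi(Q)$ and identity covariance.

**Wavelets.** Take compactly supported orthogonal tensor wavelets with smoothness and number of vanishing moments above $1+\max(a,b)$ (Daubechies, 1992). Normalize them as unscaled dilates $\varphi_\lambda=\varphi(2^j\cdot-k)$. In this section $j=|\lambda|\ge0$ denotes the level, and level zero includes the scaling functions. Take the supports to be squares, and keep the $O(4^j)$ functions at each level whose supports meet $\mathcal D$.

On $\mathcal D$, we have $z_J=\sum_\lambda c_\lambda\varphi_\lambda$ with centered Gaussian coefficients. For the wavelets,
$$\operatorname{Var}c_\lambda\le C\int|\hat\varphi(2^{-j}\omega)|^2\|\omega\|^{-2-2a}d\omega\le C4^{-aj},$$
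and the final bound also holds for the scaling functions. The series converges uniformly almost surely. By bounded overlap,
$$\Big\|\sum e_\lambda\varphi_\lambda\Big\|_{C^b}\le C\sum_j2^{bj}\max_{|\lambda|=j}|e_\lambda|,\qquad \Big\|\sum e_\lambda\varphi_\lambda\Big\|_\infty\le C\sum_j\max_{|\lambda|=j}|e_\lambda|. \tag{11}$$
If the coefficients are independent of the locations, orthogonality gives
$$\mathbb E\sum_i\Big\{\sum_\lambda e_\lambda\varphi_\lambda(s_i)\Big\}^2\le Cn\sum_j\max_{|\lambda|=j}\mathbb Ee_\lambda^2. \tag{12}$$

**Rounding.** Let $[v]_\Delta$ be $v$ rounded toward zero to a multiple of $\Delta$. Then $|v-[v]_\Delta|\le\min(|v|,\Delta)$ and $|[v]_\Delta|\le|v|\,\mathbb I(|v|\ge\Delta)$.

Suppose $|v|$ is bounded by the absolute value of a centered Gaussian variable of variance at most $\sigma^2$. For every fixed $N\ge1$,
$$\operatorname{Ent}([v]_\Delta)\le C_N\min\{(\sigma/\Delta)^N,\log(2+\sigma/\Delta)\},\qquad \mathbb E[v]_\Delta^2\le C_N\sigma^2\min\{(\sigma/\Delta)^N,1\}. \tag{13}$$
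Indeed, an integer variable of mean absolute value $t$ has entropy at most $C\min\{\sqrt t,\log(2+t)\}$, by comparison with the geometric law. For $[v]_\Delta/\Delta$, Gaussian moment bounds give $t\le\min\{\sigma/\Delta,C_N(\sigma/\Delta)^{2N}\}$. They also give the second inequality.

We use subadditivity of entropy, so the wavelet coefficients need not be independent. Every array included in $Q$ below has finitely many nonzero entries almost surely, by the same moment bounds and Borel–Cantelli.

**Case 1: $\tau\le c\psi_1$.** Take $f=0$, and define the real number $j_*$ by $4^{j_*}=\zeta m$. Let $Q$ consist of the $\tau c_\lambda$ at levels $j\le j_*$, rounded with step $\tau2^{-aj_*-(j_*-j)}$. By (13),
$$\operatorname{Ent}(Q)\le C\sum_{j\le j_*}4^j(1+j_*-j)\le C\zeta m .$$
By (12), the remainder contributes at most $Cn\tau^2(\zeta m)^{-a}\le Cc^2\zeta^{-a}m$ to (10). This proves (9) for small $c$.

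**Case 2: $\tau>c\psi_1$.** Now $\psi_1$ is bounded, so $\delta\to0$. We first prove (i), for which $\tau\le c(\psi_2\wedge\psi_3)$. Let $c_L>0$ be a small constant, independent of $\zeta$.

*Step 1: rounding along the boundary.* Call $\lambda$ a boundary index if its support meets $\partial D$. By (G1), there are $O(2^j)$ of these at level $j$. Define $w$ and $j_0$ by
$$nw^{2b+1}=\zeta m,\qquad 2^{j_0}=\zeta m .$$
For small $c$, the bound $\tau\le c\psi_3$ gives $\tau\le w^b2^{aj_0}$. Put $\Delta_j'=c_Lw^b2^{-a|j-j_0|/2}$. Let $Q'_\lambda=[\tau c_\lambda]_{\Delta_j'}$ for boundary indices, and $Q'_\lambda=0$ otherwise.

The ratio of standard deviation to step is at most $C2^{-a(j-j_0)+a|j-j_0|/2}$. Using (13) with large $N$,
$$\operatorname{Ent}(Q')\le C\sum_{j\le j_0}2^j(1+j_0-j)+C\sum_{j>j_0}2^{j-Na(j-j_0)/2}\le C\zeta m .$$

*Step 2: rounding everywhere.* Put $\gamma=|a-b|/2$. Set $j_1=0$ if $a>b$, and define $j_1\ge0$ by $2^{-(b-a)j_1}=\tau$ if $a<b$. Let
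$$\Delta_j=c_L2^{-bj-\gamma|j-j_1|},\qquad Q''_\lambda=[\tau c_\lambda-Q'_\lambda]_{\Delta_j},\qquad e_\lambda=\tau c_\lambda-Q_\lambda'-Q_\lambda'' .$$
Since $|\tau c_\lambda-Q'_\lambda|\le\tau|c_\lambda|$, we may apply (13) with $\sigma=C\tau2^{-aj}$.

If $a>b$, then $\sigma/\Delta_j\le C2^{-\gamma j}$. Hence $\operatorname{Ent}(Q'')\le C\sum_j4^j2^{-N\gamma j}\le C$.

If $a<b$, then $\sigma/\Delta_j\le C2^{-\gamma(j_1-j)}$ for $j\le j_1$. By (12) and (13),
$$\mathbb E\sum_i\Big\{\sum_\lambda Q''_\lambda\varphi_\lambda(s_i)\Big\}^2\le Cn\tau^24^{-aj_1}=Cn\tau^{2b/(b-a)}\le C\zeta m,$$
where the last step uses $\tau\le c\psi_2$ with small $c$.

*Step 3: the confounder.* Let $r_{\rm bd}$ be the sum of $e_\lambda\varphi_\lambda$ over boundary indices. Let $r_{\rm in}$ be the sum over indices with support inside $D$. All other wavelets vanish on $D$.

We have $|e_\lambda|\le\Delta_j$ for all indices, and also $|e_\lambda|\le\Delta_j'$ for boundary indices. By (11),
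$$\|r_{\rm in}\|_{C^b}+\|r_{\rm bd}\|_{C^b}\le Cc_L,\qquad \|r_{\rm bd}\|_\infty\le Cc_Lw^b,$$
with $C$ independent of $c_L$. Let $\chi$ be the convolution of $\mathbb I_D$ with a standard mollifier of radius $w$. Then $0\le\chi\le1$ and $\|\chi\|_{C^b}\le Cw^{-b}$. Set
$$f=-r_{\rm in}-\chi r_{\rm bd}.$$
The product inequality $\|uv\|_{C^b}\le C(\|u\|_\infty\|v\|_{C^b}+\|u\|_{C^b}\|v\|_\infty)$ (Hörmander, 1976, Appendix A) gives $\|f\|_{C^b}\le Cc_L$. Thus $f\in\mathcal F$ for small $c_L$.

The mean function is now
$$\tau z_J\mathbb I_D+f=\mathbb I_D\sum_\lambda(Q'_\lambda+Q''_\lambda)\varphi_\lambda+(\mathbb I_D-\chi)r_{\rm bd}.$$
The last term is bounded by $Cw^b$ and supported on an area of at most $Cw$. It contributes at most $Cnw^{2b+1}=C\zeta m$ to (10). Apply (10) with $Q=(Q',Q'')$ if $a>b$, and with $Q=Q'$ if $a<b$. This gives (9) and proves (i).

For (ii) and (iii), we have $\tau\le c\psi_2$. Omit Step 1, set $Q'=0$, and take $f=-\mathbb I_D\sum_\lambda e_\lambda\varphi_\lambda$. By (11), this confounder is admissible in the respective class, and Step 2 gives (9). ∎

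*Proof of Corollary 1.* The definitions show that $\psi^{\rm loc}\to0$ if $m\ll n^e$, and $\psi^{\rm loc}\to\infty$ if $m\gg n^e$. The same holds for $\psi^{\rm all}$ when $a<b$, while $\psi^{\rm all}\to\infty$ when $a>b$. Apply Theorem 2 to the posterior mode of $\nu$, and use Theorem 3 for impossibility. ∎

### S5 Proof of Theorem 4

Let $O$ be a region or a finite union of squares. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel $R$ on $L^2(O,p)$. Widom's (1963) theorem gives
$$\#\{i:\lambda_i>\lambda\}=\{1+o(1)\}\frac{\lambda^{-\rho}}{4\pi}\int_O(Ap)^\rho\qquad(\lambda\downarrow0). \tag{14}$$

**Lemma S3.** *Let $\Sigma$ be the covariance matrix of $z_1$ at those of $n$ sampled locations that lie in $O$. If $t\to0$ and $nt\to\infty$, then*
$$\tfrac12\log\det(I+t\Sigma)=\{1+o_{\mathbb P}(1)\}V(O)(nt)^\rho .$$
*The same holds after compressing $\Sigma$ to a subspace of codimension $o\{(nt)^\rho\}$.*

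*Proof.* We use the identities
$$\sum_i\log(1+v_i)=\int_0^\infty\frac{\#\{i:v_i>u\}}{1+u}\,du,\qquad \int_0^\infty\frac{u^{-\rho}}{1+u}\,du=\frac\pi{\sin\pi\rho}. \tag{15}$$
Let $e_i$ be the orthonormal eigenfunctions, extended by zero outside $O$. Mercer's expansion, Hadamard's inequality and Jensen's inequality give
$$\tfrac12\mathbb E\log\det(I+t\Sigma)\le\tfrac12\sum_i\log(1+nt\lambda_i)=\{1+o(1)\}V(O)(nt)^\rho. \tag{16}$$
The equality follows from (14), (15) and dominated convergence.

For the lower bound, fix $u'>u>0$. Let $N=\#\{i:nt\lambda_i>u'\}$ and $e=(e_1,\dots,e_N)^T$. Mercer's expansion gives $\|e(s)\|^2\le R(0)nt/u'$. Hence $G=n^{-1}\sum_ie(s_i)e(s_i)^T$ satisfies
$$\mathbb E\|G-I\|_F^2\le n^{-1}\mathbb E\|e(s_1)\|^4\le R(0)tN/u'=o(N).$$
All but $o_{\mathbb P}(N)$ eigenvalues of $G$ therefore exceed $u/u'$. The matrix $t\Sigma$ dominates a matrix with the same nonzero eigenvalues as $u'G$. So it has at least $N-o_{\mathbb P}(N)$ eigenvalues above $u$. By interlacing, so does its compression.

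Let $u'\downarrow u$ and use lower Riemann sums in (15). This gives the required lower bound in probability. Combined with (16) and nonnegativity, it gives convergence. ∎

**Information density.** Let $\phi$ now denote the standard Gaussian density. Suppose $W\sim N(0,t\Sigma)$ and $\epsilon\sim N(0,I)$ are independent, and let $p_t$ be the density of $W+\epsilon$. Put
$$\imath=\log\{\phi(\epsilon)/p_t(W+\epsilon)\},\qquad I(t)=\tfrac12\log\det(I+t\Sigma).$$
If $v_i$ are the eigenvalues of $t\Sigma$, diagonalization shows that $\imath-I(t)$ has the law of $\sum_i\{v_i/(1+v_i)\}^{1/2}\xi_i\xi_i'$, with independent standard normal variables.

For $|u|\le1/2$, we have $\mathbb Ee^{u\xi\xi'}=(1-u^2)^{-1/2}\le e^{u^2}$. Since $v/(1+v)\le\log(1+v)$, the moment generating function of $\imath-I(t)$ is at most $e^{2u^2I(t)}$ in this range. Hence, for $\zeta\in(0,1)$,
$$\mathbb P\{|\imath-I(t)|>\zeta I(t)\}\le2e^{-\zeta^2I(t)/8}. \tag{17}$$

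**The posterior in (i).** Fix a small $\zeta>0$. Run the first stage on $\lfloor\zeta n\rfloor$ observations. From a fixed grid of closed squares of side $\zeta$, retain those contained in some $\hat{\mathcal D}_l$.

Treat each region separately, using the remaining observations in its retained squares. Project out the piecewise polynomials of degree less than $b$ on a mesh of side $n^{-1/(2b+2)}$. If $L=0$, project out only the constants. Use the prior $\Pi(\nu_l)\propto q^{-(1+\zeta)|\nu_l|}$ on $|\nu_l|\le q_{\max}$, with independent $N(0,1)$ active slopes.

**Proof of (i).** Let $O_l$ be the union of the grid squares contained in $\mathcal D_l$. It is compact, so Theorem 1(i) shows that the retained set equals $O_l$ with probability tending to one. It suffices to analyze the posterior based on this deterministic set.

Fix a region, drop its index, and condition on the locations. In coordinates for the range of the projection,
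$$Y=\sum_{j\in\nu_0}\theta_{j,0}X_j+\epsilon+r,$$
where the $X_j$ are i.i.d. $N(0,\Sigma)$ and $\Sigma$ is the compressed covariance. The codimension and $\|r\|^2$ are $O(n^{1/(1+b)})$ if $L>0$, and bounded if $L=0$. Both are therefore $o(m)$.

Let $\tau=(1+\eta)\tau_n^*$, which tends to zero. For $1\le k\le q_{\max}$,
$$V_*(nk\tau^2)^\rho=(1+\eta)^{2\rho}(k/q_{\max})^\rho q_{\max}m\ge(1+\eta)^{2\rho}km .$$
As $\zeta\downarrow0$, we have $V(O_l)\to V(\mathcal D_l)$, and the second-stage fraction of the sample tends to one. By Lemma S3, we can fix $\zeta$ so that, with probability tending to one over the locations,
$$(1-\zeta)I(k\tau^2)\ge(1+2\zeta)km,\qquad 1\le k\le q_{\max}. \tag{18}$$
Fix such locations.

First suppose $r=0$. Let $M_\nu$ be the marginal density of $Y$ in model $\nu$, given the features. For $S\subset\nu_0$, put
$$T_S=\sum_{\nu\ne\nu_0:\ \nu_0\setminus\nu=S}q^{(1+\zeta)(|\nu_0|-|\nu|)}\,\frac{M_\nu(Y)}{\phi(\epsilon)} .$$
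The powers of $q$ in this sum have total $W_S\le3q^{(1+\zeta)|S|}$. For $S=\emptyset$, the total is at most $2q^{-\zeta}$.

Let $\imath_S$ be the information density for the signal $\sum_{j\in S}\theta_{j,0}X_j$, with $\imath_\emptyset=0$. Given $(X_j)_{j\notin S}$, the true density of $Y$ at its observed value is $\phi(\epsilon)e^{-\imath_S}$. Each $M_\nu$ in $T_S$ is a probability density determined by these same features. Consequently,
$$\mathbb E(T_Se^{\imath_S})=W_S .$$
By Markov's inequality, $T_S\le q^{\zeta/2}W_Se^{-\imath_S}$ except with probability $q^{-\zeta/2}$. By (17), (18) and monotonicity of $I$, we have $\imath_S\ge(1+2\zeta)|S|m$ except with probability $2e^{-cm}$. Hence $\sum_ST_S\le Cq^{-\zeta/2}$ except with probability $Ce^{-cm}$.

Next, $\|X_{\nu_0}\|_F\le n$ except with probability $Ce^{-cn}$. Restrict the integral defining $M_{\nu_0}$ to the ball of radius $1/n$ around the true slopes. The prior density is bounded below there. Jensen's inequality and symmetry of the ball give
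$$M_{\nu_0}(Y)/\phi(\epsilon)\ge cn^{-q_{\max}}.$$
Since $m\gg\log n$, the event $E=\{\Pi(\nu\ne\nu_0\mid\mathfrak D)>q^{-\zeta/4}\}$ has probability at most $Ce^{-cm}$ when $r=0$.

For general $r$, condition also on the features and $f$. The likelihood ratio for the Gaussian shift by $r$ has second moment $e^{\|r\|^2}=e^{o(m)}$. Cauchy–Schwarz gives $\mathbb P(E)\le(Ce^{-cm+o(m)})^{1/2}\to0$. A union bound over the regions proves (i).

**Proof of (ii).** We use the converse argument of Verdú and Han (1994). Take $f=0$ and zero intercepts, and choose a region with $V(\mathcal D_l)=V_*$. Give every other region its own known feature of slope $\bar\theta$.

Draw $\nu_{l,0}$ uniformly from the $N$ subsets of size $q_{\max}$ of the remaining features. Give each of its members the slope $\tau=(1-\eta)\tau_n^*$. Then $\log N=\{1+o(1)\}q_{\max}m$, and only the responses in $\mathcal D_l$ depend on the chosen subset.

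Let $\imath$ be the information density of these responses, with $t=q_{\max}\tau^2$. By Lemma S3 and (17), $\imath/\log N\to(1-\eta)^{2\rho}$ in probability. Choose $u$ strictly between this limit and one.

On $\{\imath\le u\log N\}$, the density of the responses given the features and the subset is at most $N^up_t$. The density $p_t$ does not depend on the subset, so under it any rule succeeds with average probability at most $1/N$. The actual average success probability is therefore at most
$$\mathbb P(\imath>u\log N)+N^{u-1}\to0 .\qquad ∎$$
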